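# Optimal Memory-Based Value Approximation from Shared Simulations

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how much simulation a memory of similar states needs in order to improve a value estimate in Monte Carlo Tree Search. Xiao, Mei and Müller (2018) gave a sufficient condition that treats memory entries as independent and uses weights that depend on their unknown errors. We give computable weights that allow adaptive search and allow each simulation to update many entries. Let $A_t$ be the amount by which the target accuracy exceeds the dissimilarity of the closest entry visited by simulation $t$. For returns in an interval of length $2\sigma$, the condition $\sum_t A_t^2\ge 8\sigma^2\log(2/\beta)$ gives confidence $1-\beta$, for any depth and memory size. No estimator can reduce the constant 8. We also prove versions for subgaussian returns and for returns with only bounded variance. Finally, we give an estimator that attains the optimal number of simulations, including the leading constant, on every finite tree with a fixed policy, in the limit of high confidence and fine accuracy.

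## Introduction

Monte Carlo Tree Search (MCTS) evaluates a state by averaging the returns of the simulations that visit it (Coulom 2006; Kocsis and Szepesvári 2006). Most states are visited rarely, so most of these averages are noisy. Memory-Augmented MCTS (M-MCTS) reduces the noise by combining the averages of similar states (Xiao, Mei, and Müller 2018). Its main theorem says that the combination beats the plain average with high probability once the visit counts of those states have a large enough sum.

That theorem has two limitations. Its weights require the true values, and its proof requires independent entries. In a search tree, one return is backed up to every node on a path, and nearby nodes on a path are often similar. The same return can therefore appear in many of the entries being combined.

Two usual ways to handle this are to count a return at every visit, or to attach it to a single visit. We show that both can waste an unbounded factor of simulations. Our approach lets the weight of a simulation grow as it reaches closer states. The final weight is then correlated with the return, so the usual concentration inequalities do not apply. We prove one that does, and show that the worst-case cost of this correlation is a factor of four, whatever the depth.

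Section 2 sets up the problem. Section 3 proves the main probability bound, and Section 4 finds the optimal number of simulations. Section 5 explains how to compute the weights from a memory. Sections 6 and 7 discuss related work and compare with the two baselines, and Section 8 concludes.

## Preliminaries

### The Setting

Fix a query state $x$ with true value $\theta=V^*(x)$, an accuracy $\delta>0$, and $\beta\in(0,1)$. A memory entry $i$ stores a visit count $N_i$ and a mean return $\hat V(i)$. Write $\delta_i=|\hat V(i)-V^*(i)|$. We seek an estimate with error less than $\delta$. It beats the plain average whenever $\delta_x\ge\delta$, however $\delta_x$ depends on the simulations.

Simulation $t$ has an integrable return $R_t$ and is revealed in $H$ stages,

$$\mathcal F_{t-1}\subseteq\mathcal G_{t,1}\subseteq\dots\subseteq\mathcal G_{t,H}\subseteq\mathcal F_t .$$

Here $\mathcal G_{t,h}$ contains the earlier simulations and the first $h$ states of the current one, and $R_t$ is $\mathcal F_t$-measurable. Each stage has an observed, $\mathcal G_{t,h}$-measurable *radius* $\varepsilon_{t,h}\in[0,\infty]$ such that

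$$\big|\mathbb E[R_t\mid\mathcal G_{t,h}]-\theta\big|\le\varepsilon_{t,h}. \tag{1}$$

In the M-MCTS model, a simulation from state $i$ has mean $V^*(i)$. The radius at an addressed entry is then any known bound $\varepsilon_i\ge|V^*(i)-V^*(x)|$, and all other stages have radius $\infty$. The tree policy may depend on the past in any way that preserves (1). If it makes the mean return drift, the radius must cover the drift.

The *margin* of a stage is $a_{t,h}=\max(\delta-\varepsilon_{t,h},0)$. Let $\alpha_t$ be the first positive margin of simulation $t$, or 0 if there is none. Let $A_t=\max_h a_{t,h}$ be its largest margin.

We consider three assumptions on the conditional law of $R_t$ given $\mathcal G_{t,h}$, imposed for all $t$ and $h$.

- **(B)** It is supported in an interval of length $2\sigma$.
- **(G)** After centring, its moment generating function is at most $e^{\lambda^2\sigma^2/2}$ for all real $\lambda$.
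- **(V)** Its variance is at most $\sigma^2$.

Each assumption implies the next (Boucheron, Lugosi, and Massart 2013). In proofs we rescale so that $\sigma=1$.

### The Entropy Regularized Bound

Xiao, Mei, and Müller (2018, Theorem 2) consider $M$ subgaussian entries with a common radius $\varepsilon$, treat $\delta_x>\varepsilon$ as fixed, and use the weights

$$w_i\propto\exp\big(-(\delta_i+|V^*(i)-V^*(x)|)/\tau\big).$$

Their condition for $\sum_i w_i\hat V(i)$ to have error below $\delta_x$ with probability at least $1-\beta$ is

$$n=\sum_{i=1}^M N_i\ \ge\ \frac{2\sigma^2}{(\delta_x-\varepsilon-\tau\log M)^2}\log(1/\beta). \tag{2}$$

With shared simulations, $n$ is no longer the right measure of evidence. One simulation through $M$ entries gives $n=M$, but only one observation.

Our bounds have $\log(2/\beta)$ where (2) has $\log(1/\beta)$. The proof of (2) applies a one-sided tail bound to absolute errors, and under (G) some correction is necessary. For example, take $M=n=1$, $\varepsilon=0$, fair $\pm\sigma$ noise, $\delta_x=\sigma/2$ and $\beta=e^{-1/8}$. Then (2) holds, but the error is always $\sigma$.

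### Supermartingales and Online Optimization

**Lemma 1.** *(Ville 1939) If $(Z_T)$ is a nonnegative supermartingale with $Z_0=1$, then $\Pr(\exists T: Z_T\ge c)\le 1/c$ for every $c>0$.*

**Lemma 2.** *(Zinkevich 2003; Hazan 2016, Theorem 3.1) Let $f_1,f_2,\dots$ be concave functions with gradient norms at most $G$ on a compact convex set of diameter at most $D$. The iterates $u_t$ of projected online gradient ascent with step sizes $D/(G\sqrt t)$ satisfy, for every $T$,*

$$\sum_{t\le T}f_t(u_t)\ge\max_u\sum_{t\le T}f_t(u)-\tfrac32DG\sqrt T .$$

## Value Approximation with Shared Simulations

We first record what standard arguments give, and then improve on it. For either choice of sign, put

$$X_t=\pm(R_t-\theta)-\delta .$$

By (1), $\mathbb E[X_t\mid\mathcal G_{t,h}]\le-a_{t,h}$ whenever $a_{t,h}>0$.

### A Single-Visit Probability Bound

**Theorem 1.** *Assume (G). Select at most one stage of each simulation by a stopping rule. Let $c_t$ be its margin, or 0 if none is selected. With probability at least $1-\beta$, the estimate $\sum_{t\le T}c_tR_t/\sum_{t\le T}c_t$ has error less than $\delta$ at every $T$ with $\sum_{t\le T}c_t^2\ge2\sigma^2\log(2/\beta)$.*

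*Proof.* Conditioning at the selected stage shows that $\exp\sum_{t\le T}(c_tX_t+c_t^2/2)$ is a supermartingale for each sign. An error of at least $\delta$ makes $\sum_{t\le T}c_tX_t\ge0$ for one sign, and that supermartingale is then at least $2/\beta$. Apply Lemma 1 to both signs. □

For disjoint simulations and a common radius, this is Hoeffding's bound. It already removes the unknown weights and the term $\tau\log M$ from (2). Its weakness is that it must commit to a stage without knowing whether a closer state will follow.

### Improved Probability Bound with Increasing Weights

Give simulation $t$ the weight

$$b_t=\max\{\alpha_t,\ r(A_t)\}, \tag{3}$$

and let $\hat V_T$ be the root $\xi$ of

$$\sum_{t\le T}\psi\big(\ell(b_t)(R_t-\xi)\big)=0. \tag{4}$$

The functions in (3) and (4) are listed below, together with a function $\iota$ that measures the evidence supplied by a simulation.

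| | $r(a)$ | $\psi(z)$ | $\ell(b)$ | $\iota(b)$ |
|---|---|---|---|---|
| (B) | $a/2$ | $z$ | $b/\sigma^2$ | $b^2/(2\sigma^2)$ |
| (G) | $a/3$ | $z$ | $b/\sigma^2$ | $b^2/(2\sigma^2)$ |
| (V) | $a/\sqrt{4+2a^2/\sigma^2}$ | $\operatorname{arsinh}z$ | $b/(\sigma\sqrt{\sigma^2+b^2})$ | $\frac12\log(1+b^2/\sigma^2)$ |

The root exists and is unique once some $b_t$ is positive. Under (B) and (G) it is the weighted average $\sum b_tR_t/\sum b_t$, which does not use $\sigma$.

**Theorem 2.** *Assume (1) and one of (B), (G), (V). With probability at least $1-\beta$, we have $|\hat V_T-V^*(x)|<\delta$ at every $T$ such that*

$$\sum_{t\le T}\iota(b_t)\ge\log(2/\beta). \tag{5}$$

*In particular, under (B) it suffices that $\sum_{t\le T}A_t^2\ge8\sigma^2\log(2/\beta)$.*

The proof uses three lemmas. Fix a simulation and a sign, and drop the index $t$. For $\lambda\ge0$ define

$$\Phi_h(\lambda)=\begin{cases}\mathbb E[e^{\lambda X}\mid\mathcal G_h]&\text{under (B) or (G)},\\[2pt] \lambda\,\mathbb E[X\mid\mathcal G_h]+\sqrt{1+\lambda^2\,\mathbb E[X^2\mid\mathcal G_h]}&\text{under (V)}.\end{cases}$$

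We use regular conditional laws, so $\Phi_h$ is a smooth positive function with $\Phi_h(0)=1$. Call $0=\lambda_0\le\lambda_1\le\dots\le\lambda_H$ a sequence of *stakes* if each $\lambda_h$ is $\mathcal G_h$-measurable. Its *gain* is

$$J=\sum_{h=1}^H\log\frac{\Phi_h(\lambda_{h-1})}{\Phi_h(\lambda_h)}. \tag{6}$$

**Lemma 3.** *For every sequence of stakes, $\mathbb E[\exp(\psi(\lambda_HX)+J)\mid\mathcal F_{t-1}]\le1$.*

*Proof.* Put $\Phi_{H+1}(\lambda)=e^{\psi(\lambda X)}$. For $1\le h\le H$,

$$\mathbb E[\Phi_{h+1}(\lambda_h)\mid\mathcal G_h]\le\Phi_h(\lambda_h).$$

Under (B) and (G) this is the tower property. Under (V) it follows from $e^{\operatorname{arsinh}z}=z+\sqrt{1+z^2}$ and Jensen's inequality for the square root. Since $\Phi_1(\lambda_0)=1$, regrouping (6) gives

$$e^{\psi(\lambda_HX)+J}=\prod_{h=1}^H\frac{\Phi_{h+1}(\lambda_h)}{\Phi_h(\lambda_h)} .$$

Now condition successively on $\mathcal G_H,\dots,\mathcal G_1$. □

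The gain depends on unknown conditional laws. The next lemma bounds it through the observed margins.

**Lemma 4.** *If $a_h>0$, then $-(\log\Phi_h)'(\lambda)\ge g(\lambda,a_h)$ for all $\lambda>0$, where*

$$g(\lambda,a)=\begin{cases}a-\lambda&\text{under (B)},\\ a-2\lambda&\text{under (G)},\\[2pt] \dfrac1{1+\lambda^2}\left(\dfrac a{\sqrt{1+\lambda^2(1+a^2)}}-\lambda\right)&\text{under (V)}.\end{cases}$$

*Proof.* Let $y=-\mathbb E[X\mid\mathcal G_h]\ge a_h$. In the first two cases write $\log\Phi_h(\lambda)=-\lambda y+\Lambda(\lambda)$, where $\Lambda$ is the centred cumulant generating function.

Under (B), $\Lambda''$ is the variance of a law on an interval of length 2. Hence $\Lambda''\le1$ and $\Lambda'(\lambda)\le\lambda$.

Under (G), $\Lambda$ is convex and $0\le\Lambda(\lambda)\le\lambda^2/2$. Hence $\Lambda'(\lambda)\le(\Lambda(2\lambda)-\Lambda(\lambda))/\lambda\le2\lambda$.

Under (V), let $v\le1$ be the conditional variance and let $S=\sqrt{1+\lambda^2(v+y^2)}$. Then

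$$\Phi_h=S-\lambda y,\qquad\lambda\Phi_h'=\Phi_h-1/S,\qquad\Phi_h\cdot(S+\lambda y)=1+\lambda^2v .$$

Therefore

$$-(\log\Phi_h)'(\lambda)=\frac1\lambda\left(\frac{1+\lambda y/S}{1+\lambda^2v}-1\right).$$

The ratio $y/S$ increases with $y$ and decreases with $v$. So the right side is smallest at $y=a_h$, $v=1$, where it equals $g(\lambda,a_h)$. □

**Lemma 5.** *Use the same stakes for both signs, and suppose that both gains of simulation $t$ are at least $I_t$. With probability at least $1-\beta$, the root of $\sum_{t\le T}\psi(\lambda_{t,H}(R_t-\xi))=0$ has error less than $\delta$ at every $T$ with $\sum_{t\le T}I_t\ge\log(2/\beta)$.*

*Proof.* At such a $T$ some gain is positive. So some stake is positive, and the root is well defined. The function $\psi$ is odd and increasing, so an error of at least $\delta$ gives $\sum_{t\le T}\psi(\lambda_{t,H}X_t)\ge0$ for one sign. For that sign,

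$$\exp\sum_{t\le T}\big(\psi(\lambda_{t,H}X_t)+J_t\big)\ge2/\beta .$$

The left side is a supermartingale by Lemma 3. By Lemma 1, each sign accounts for probability at most $\beta/2$. □

*Proof of Theorem 2.* Let $z_h$ be the value of (3) computed from the first $h$ stages, so that $0=z_0\le\dots\le z_H=b_t$. Use the stakes $\lambda_h=\ell(z_h)$. We show that term $h$ of (6) is at least $\iota(z_h)-\iota(z_{h-1})$. Then $J\ge\iota(b_t)$, and Lemma 5 gives the theorem. The claim is trivial if $z_h=z_{h-1}$, which leaves two cases.

*The first positive margin.* Write $a=a_h$. Since $r(a)\le a$, we have $z_{h-1}=0$ and $z_h=a$. Under (B) or (G),

$$\Phi_h(a)\le e^{-a^2+a^2/2}=e^{-\iota(a)} .$$

Under (V), integrating Lemma 4 gives $\Phi_h(\lambda)\le\sqrt{1+\lambda^2(1+a^2)}-\lambda a$. At $\lambda=\ell(a)$ the right side is $(1+a^2)^{-1/2}=e^{-\iota(a)}$.

*A later increase.* Since $r$ is increasing, $z_h=r(a)$ with $a=a_h>0$. By Lemma 4, term $h$ is at least $\int_{z_{h-1}}^{z_h}g(\ell(z),a)\ell'(z)\,dz$. It remains to show that

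$$g(\ell(z),a)\,\ell'(z)\ge\iota'(z)\qquad\text{for }0\le z\le r(a). \tag{7}$$

Under (B) this says $a-z\ge z$, and under (G) it says $a-2z\ge z$. Both hold by the choice of $r$. Under (V), substitution gives

$$g(\ell(z),a)\,\ell'(z)=\frac1{1+2z^2}\left(\frac a{\sqrt{1+2z^2+a^2z^2}}-\frac z{1+z^2}\right).$$

The condition $z\le r(a)$ is equivalent to $a^2(1-2z^2)\ge4z^2$. Multiplying by $1+2z^2$ gives $a^2\ge4z^2(1+2z^2+a^2z^2)$. So the first fraction in the parentheses is at least $2z$, and the whole expression is at least $z/(1+z^2)=\iota'(z)$. This proves (7). □

Condition (5) involves neither the depth nor the number of entries. It can also match any stopping rule in Theorem 1: setting all radii before the selected stage to $\infty$ gives $b_t\ge c_t$. If the past determines the whole path, one can select the closest entry in advance, and both theorems give the weight $A_t$. The improvement over Theorem 1 concerns random paths, which arise from chance nodes and randomized policies.

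## The Optimal Number of Simulations

In this section the entries $1,\dots,M$ are nodes of a fixed finite tree and have fixed margins $a_i\in(0,\delta]$. If $x$ is in the tree, it is an entry of radius 0. Simulations start at the root, and $P_t$ is the set of entries visited by simulation $t$.

Under a fixed policy the $P_t$ are independent copies of a random set $P$. Assume that $P$ is nonempty with positive probability, and let $A$ be its largest margin. Define

$$\Gamma=\min\big\{\mathbb E[e(P)^2]\ :\ \mathbb E[(e(P)-a_i)\mathbf 1\{i\in P\}]\ge0\text{ for all }i\big\}, \tag{8}$$

where $e$ ranges over real functions of the path. We show that the optimal number of simulations is asymptotically $(2\sigma^2/\Gamma)\log(1/\beta)$, as $\beta\to0$ and then $\delta/\sigma\to0$.

For $u\in\mathbb R_+^M$, put

$$u(P)=\sum_{i\in P}u_i,\qquad q(u,P)=2\sum_{i\in P}u_ia_i-u(P)^2 .$$

Let $\mathcal U$ be the set of $u\in\mathbb R_+^M$ with $u(P)\le\delta$ on every path of the tree.

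**Lemma 6.** *There is $u^*\in\mathcal U$ such that $e^*(P)=u^*(P)$ attains (8) and $\mathbb E\,q(u^*,P)=\Gamma$. Moreover, $\frac14\mathbb EA^2\le\Gamma\le\mathbb EA^2$.*

*Proof.* For every feasible $e$ and every $u\ge0$,

$$\mathbb E\,e(P)^2\ge\mathbb E[2e(P)u(P)-u(P)^2]\ge\mathbb E\,q(u,P). \tag{9}$$

Let $p_i=\Pr(i\in P)$, and set $u_i=0$ when $p_i=0$. Since $\mathbb E\,q(u,P)\le\sum_ip_i(2u_ia_i-u_i^2)$, the right side of (9) has a maximizer $u^*\ge0$. The first-order conditions are

$$\mathbb E[(u^*(P)-a_i)\mathbf 1\{i\in P\}]\ge0,\quad\text{with equality if }u_i^*>0 .$$

So $e^*$ is feasible, and (9) is an equality for $(e^*,u^*)$.

Take a path with $u^*(P)>0$. At or below its last entry of positive weight, choose an entry $i$ of positive weight that has no descendant of positive weight. All paths through $i$ have the same total weight, which is at least $u^*(P)$. By the equality condition this total is $a_i\le\delta$. Hence $u^*\in\mathcal U$.

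The function $e=A$ is feasible, so $\Gamma\le\mathbb EA^2$. For the other bound, choose $u$ so that its partial sum $z_h$ along each path is half the largest margin met so far. Whenever $z_h$ increases, the current margin is $2z_h$. Thus

$$q(u,P)=\sum_h4z_h(z_h-z_{h-1})-z_H^2\ge2z_H^2-z_H^2=A^2/4,$$

and (9) applies. □

### An Upper Bound with Learned Weights

The weights $u^*$ depend on the law of the paths, but they can be learned during the search. Let $u_t\in\mathcal U$ be the iterates of Lemma 2 for $f_t=q(\cdot,P_t)$, with $D=\delta\sqrt M$ and $G=2\delta\sqrt H$. Put

$$Q_T=\sum_{t\le T}q(u_t,P_t),\qquad\gamma=(1+\delta^2/\sigma^2)^{-2}.$$

**Theorem 3.** *Assume (1) and (V), with any tree policy. With probability at least $1-\beta$, the root of*

$$\sum_{t\le T}\operatorname{arsinh}\big(\gamma\,u_t(P_t)(R_t-\xi)/\sigma^2\big)=0$$

*has error less than $\delta$ at every $T$ with $\gamma^2Q_T\ge2\sigma^2\log(2/\beta)$. For every sequence of paths,*

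$$Q_T\ge\max_{u\in\mathcal U}\sum_{t\le T}q(u,P_t)-3\delta^2\sqrt{MHT}. \tag{10}$$

*Under a fixed policy, the first time $T_\beta$ at which the condition holds satisfies, almost surely,*

$$\limsup_{\beta\to0}\frac{T_\beta}{\log(1/\beta)}\le\Big(1+\frac{\delta^2}{\sigma^2}\Big)^4\,\frac{2\sigma^2}{\Gamma}.$$

*Proof.* Raise the stake by $\gamma u_{t,i}$ when simulation $t$ reaches entry $i$. This is allowed because $u_t$ depends only on earlier paths. All stakes are at most $\delta$.

For $0\le\lambda,a\le\delta$, both $1+\lambda^2$ and $\sqrt{1+\lambda^2(1+a^2)}$ are at most $1+\delta^2$. Hence $g(\lambda,a)\ge\gamma a-\lambda$. Integrating Lemma 4 along the path gives

$$J_t\ge\gamma^2\sum_{i\in P_t}u_{t,i}a_i-\tfrac12\gamma^2u_t(P_t)^2=\tfrac12\gamma^2q(u_t,P_t).$$

Lemma 5 now gives the first claim.

We have $\mathcal U\subseteq[0,\delta]^M$. The gradient of $f_t$ has at most $H$ nonzero coordinates, each equal to $2(a_i-u(P_t))\in[-2\delta,2\delta]$. So Lemma 2 gives (10). Taking $u=u^*$ in (10), the strong law of large numbers gives $\liminf Q_T/T\ge\Gamma$, which proves the last claim. □

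### A Matching Lower Bound

A *procedure* observes paths and returns, stops at a time $T_\beta$, and outputs an estimate $\hat V$. It may be randomized and may know the law of $P$. Call it *$\beta$-valid* if

$$\Pr(T_\beta<\infty,\ |\hat V-\theta|\ge\delta)\le\beta$$

in every model that has this path law, has returns in $\{-\sigma,\sigma\}$, and satisfies (1). These models satisfy all three noise assumptions. Let $\Pr_0$ be the one with $\theta=0$ and fair returns independent of the paths.

**Theorem 4.** *Let $\delta<\sigma$ and $0<c<(1-\delta^2/\sigma^2)\,2\sigma^2/\Gamma$. For any family of $\beta$-valid procedures,*

$$\Pr\nolimits_0\big(T_\beta\le c\log(1/\beta)\big)\to0\qquad\text{as }\beta\to0 .$$

*Proof.* Define models $\Pr_\pm$ with $\theta=\pm\delta$ and independent simulations, in which the return has mean $\pm e^*(P)$ given the path. By Lemma 6, $\mathbb E[e^*(P)\mid i\in P]\in[a_i,\delta]$. So the value of entry $i$ is within $\delta-a_i=\varepsilon_i$ of $\theta$. All other stages have radius at least $\delta$, which suffices because $0\le e^*\le\delta$. Thus both models satisfy (1).

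Let $T=\lfloor c\log(1/\beta)\rfloor$. On the first $T$ simulations, the log-likelihood ratio of $\Pr_0$ to $\Pr_\pm$ is

$$L_\pm=-\sum_{t\le T}\log\big(1\pm e^*(P_t)R_t\big).$$

Under $\Pr_0$, each $L_\pm$ is a sum of bounded i.i.d. terms with mean

$$\kappa=-\tfrac12\mathbb E\log(1-e^*(P)^2)\le\frac{\Gamma}{2(1-\delta^2)}<\frac1c .$$

Choose $\kappa'\in(\kappa,1/c)$, and let $E=\{T_\beta\le T,\ \max(L_+,L_-)\le\kappa'T\}$. An output $\hat V\le0$ is a failure under $\Pr_+$, and an output $\hat V>0$ is a failure under $\Pr_-$. Therefore

$$\Pr\nolimits_0(E)\le e^{\kappa'T}\big(\Pr\nolimits_+(E,\hat V\le0)+\Pr\nolimits_-(E,\hat V>0)\big)\le2\beta^{1-c\kappa'}\to0 .$$

By the law of large numbers, $\Pr_0(\max(L_+,L_-)>\kappa'T)\to0$ as well. □

Theorems 3 and 4 differ by a factor $1+O(\delta^2/\sigma^2)$, uniformly over trees. Since $\Gamma\le\mathbb EA^2$, the explicit weights of Theorem 2 under (B) are asymptotically within a factor $4/(1-\delta^2/\sigma^2)$ of optimal on every tree.

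**Corollary 1.** *The constant 8 in Theorem 2 cannot be reduced by any estimator. In particular, under (B), $r(a)=a/2$ cannot be replaced by a larger multiple of $a$.*

*Proof.* Fix $\rho>1$ and take a chain of $K$ entries with margins $a_j=\delta\rho^{j-K}$. Every simulation visits entry 1. From entry $j<K$ it reaches entry $j+1$ with probability $\rho^{-2}$, and otherwise it meets no further entry. Then $p_ja_j^2=a_1^2$ for all $j$.

Let $e=a_j\rho/(\rho+1)$ if the last entry visited is $j<K$, and let $e=a_K$ otherwise. Backward induction gives $\mathbb E[e\mid j\in P]=a_j$, because

$$\rho^{-2}a_{j+1}+(1-\rho^{-2})\frac{\rho}{\rho+1}a_j=a_j .$$

Also $e$ increases with the last entry visited, so $e=u(P)$ for some $u\ge0$. Hence (9) is an equality and $\Gamma=\mathbb Ee^2$. Summing over the last entry gives

$$\Gamma=a_1^2\Big(1+(K-1)\frac{\rho-1}{\rho+1}\Big),\qquad\mathbb EA^2=a_1^2\big(1+(K-1)(1-\rho^{-2})\big). \tag{11}$$

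The ratio $\mathbb EA^2/\Gamma$ does not depend on $\delta$. It tends to 4 as $K\to\infty$ and then $\rho\to1$.

Suppose that a constant $C<8$ sufficed. Stopping as soon as $\sum A_t^2\ge C\sigma^2\log(2/\beta)$ would be $\beta$-valid, with $T_\beta/\log(1/\beta)\to C\sigma^2/\mathbb EA^2$ almost surely. Choose $\rho$, $K$ and then $\delta$ so that $C<2(1-\delta^2/\sigma^2)\mathbb EA^2/\Gamma$. This contradicts Theorem 4. □

## Integrating the Weights with MCTS

### Computing the Weights

Under (B) and (G), the estimator of Theorem 2 needs only the statistics that M-MCTS stores and the ancestor relation. Suppose that each tree node has a fixed radius, is inserted after its ancestors, and records every simulation through it from its insertion on. Give earlier visits radius $\infty$, and address all entries with $\varepsilon_i<\delta$.

Let $b(i)$ be the value of (3) for the path from the root to entry $i$. Let $i^-$ be the nearest addressed ancestor of $i$, with $b(i^-)=0$ if there is none. Telescoping along each simulation gives

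$$\hat V_T=\sum_iw_i\hat V(i),\qquad w_i\propto N_i\big(b(i)-b(i^-)\big)\ge0 .$$

Each entry is thus weighted by how much it improves on its ancestors. The estimators for (V) need the individual returns.

### Multiple Queries

The theorems fix $x$ and $\delta$ in advance. To choose them after the search, fix weights $\pi(x,\delta)$ summing to one on a countable set of pairs, and replace $\beta$ by $\beta\pi(x,\delta)$. A union bound makes all the guarantees hold together. On a finite grid of accuracies one can then report the estimate for the smallest $\delta$ that satisfies (5), without knowing $\delta_x$.

Evicting entries on the basis of later returns can violate (1), and our results do not cover it.

## Related Work

Kernel averaging over similar states was used in tree search by Srinivasan et al. (2015) and analysed by Xiao, Mei, and Müller (2018). Graph search methods share statistics by merging states (Leurent and Maillard 2020; Tran et al. 2026). Singh and Sutton (1996) compared first-visit and every-visit estimates of a single state.

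For independent observations with known bias bounds, the right linear weights are classical (Sacks and Ylvisaker 1978). The closest result to ours is that of Anava and Levy (2016). They optimize a Hoeffding bound and obtain weights proportional to the margins, with the condition of Theorem 1. Extending this to adaptive sampling is a routine use of exponential supermartingales (Howard et al. 2020), and we do not claim Theorem 1 as new.

Estimation by inverting tests at $\theta\pm\delta$ goes back to Huber (1968). Catoni (2012) introduced logarithmic scores for bounded variance, and Wang and Ramdas (2023) made them sequential. Van Parys and Zwart (2026) study optimal fixed-margin exponents for independent heavy-tailed samples. We make no claim of novelty for the one-stage case of (V). Learning stakes from past data is also standard (Waudby-Smith and Ramdas 2024). In these works, each observation comes with one constraint on its conditional mean and receives one weight. Here a return is subject to a random sequence of constraints, and its weight is revised along the way. To our knowledge, Theorems 2–4 are the first sharp bounds for this setting.

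The factor four is the constant in Doob's $L^2$ maximal inequality. Staking in proportion to a running maximum is the idea behind the pathwise proof of that inequality by Acciaio et al. (2013), and the last step of Lemma 6 is a form of their argument. Our chain is a discrete version of the known extremal martingales (Dubins and Gilat 1978). Program (8) asks for a smallest martingale above a given process, a problem studied by El Karoui and Meziou (2008). Lemmas 3 and 4 supply the exponential inequality that turns these ideas into confidence bounds without losing the constant. The proof of Theorem 4 uses a standard change of measure.

## Comparison with Baselines

### Baselines

We compare analytically with estimates $\sum_tW(P_t)R_t/\sum_tW(P_t)$ of two kinds, where $W\ge0$ is not identically zero.

- An *every-visit* rule has $W(P)=\sum_{i\in P}k(\varepsilon_i)$ for a kernel $k\ge0$, so that $w_i\propto N_ik(\varepsilon_i)$. This covers the weights of Anava and Levy applied to visits. It also covers the weights implemented in M-MCTS when the distance is a function of the radius.
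- A *single-visit* rule has $W(P)=\sum_{i\in P}k_i$, where the $k_i\ge0$ are arbitrary but no path contains two entries of positive weight. This covers first-visit averaging at every similarity threshold.

### Results

Take two copies of the chain in Corollary 1, with $\rho=2$ and $K\ge2$. In the second copy, replace each entry by $K$ consecutive entries of the same margin. Let the root choose the second copy with probability $1/K$.

The same function $e$ attains (8), so $\Gamma=a_1^2(K+2)/3$. Let $\theta=-\delta$, and let the returns be $\pm\sigma$ with mean $-e(P)$.

**Proposition 1.** *Fix $K$ and $C>0$, run $T=\lceil C\sigma^2/\Gamma\rceil$ simulations, and let $\delta/\sigma\to0$. Every baseline has error at least $\delta$ with probability at least*

$$\Pr\big(\mathcal N(0,1)\ge2\sqrt{C/K}\big)-o(1).$$

*For the estimator of Theorem 2 under (B), this probability is at most $2e^{-C/8}+o(1)$.*

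*Proof.* We first show that every baseline satisfies

$$(\mathbb E[We])^2\le(4/K)\,\Gamma\,\mathbb EW^2 . \tag{12}$$

For an every-visit rule, $W=ZW_0$. Here $W_0$ and $e$ depend only on the last level reached, and the independent factor $Z\in\{1,K\}$ is determined by the copy. We have $\mathbb EZ\le2$ and $\mathbb EZ^2\ge K$. So (12) follows from $(\mathbb E[W_0e])^2\le\Gamma\,\mathbb EW_0^2$.

A single-visit rule uses at most one entry from each copy. By Cauchy–Schwarz,

$$(\mathbb E[We])^2=\Big(\sum_ip_ik_ia_i\Big)^2\le\mathbb EW^2\sum_{i:k_i>0}p_ia_i^2\le a_1^2\,\mathbb EW^2 .$$

This gives (12), since $a_1^2\le3\Gamma/K$.

Normalize so that $\mathbb EW^2=1$. Then $W$ is bounded by a constant depending only on $K$. The variable $WR$ has mean at least $-2\sqrt{\Gamma/K}$ and variance tending to 1. With probability tending to one, $\sum_tW(P_t)>0$, and the baseline then fails whenever $\sum_tW(P_t)R_t\ge0$. The Berry–Esseen theorem gives the first claim, uniformly over the baselines.

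For the second claim, $\sum_{t\le T}A_t^2$ converges in probability to $C\,\mathbb EA^2/\Gamma$, which exceeds $C$ by (11). Apply Theorem 2 with $\beta=2e^{-C/8}$. The claim is trivial if this number is at least 1. □

Taking $C$ large and then $K$ large gives a single game and budget at which our estimate almost always succeeds, while every baseline fails with probability at least nearly one half.

## Conclusion and Future Work

We have given a guarantee for memory-based value approximation that uses computable weights and holds for shared simulations, adaptive search and bounded variance. For bounded returns its constant is optimal. On each finite tree with a fixed policy, the program (8) determines the number of simulations needed at high confidence and fine accuracy.

Two questions remain. Under (G), we have only placed the best coefficient of $A_t$ between $1/3$ and $1/2$, although the estimator for (V) approaches $1/2$ as $\delta/\sigma\to0$. Also, like the original analysis, ours assumes valid bounds on value differences. Deriving such bounds for learned features and for the drifting values of UCT would connect these results to the quality of the chosen move.
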